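# On Some Spaces Where the Generalized Polyhedral Calculus Needs No Closures

Claude

*Autonomous unpublished manuscript*

> **Abstract.** The rules of Luan, Yao and Yen for sums, linear images, normal cones and subdifferentials of generalized polyhedral convex sets and functions contain closure operations. We construct, in ZFC, an infinite-dimensional separable reflexive locally convex space on whose finite powers all these closures can be deleted, the linear maps being assumed continuous. Any two infinite-dimensional closed subspaces of this space have infinite-dimensional intersection, so it is far from a product or a direct sum of lines. There are $2^{\mathfrak c}$ pairwise nonisomorphic spaces of this kind. On another separable space, the closures can be deleted from the sum rules but not from the image rule for continuous endomorphisms. We also show that a separable example, unless its dual pair is that of a product or a direct sum of lines, is neither complete nor metrizable, has dimension at least $\mathfrak c$, and has a dual of dimension at least $\aleph_1$. Both bounds are attained if reflexivity is not required.

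## 1. Introduction

*Generalized polyhedral convex sets* (gpcs) and *generalized polyhedral convex functions* (gpcf) carry the objects of linear programming over to locally convex Hausdorff topological vector spaces (lcHtvs).

In finite dimensions the polyhedral calculus is exact: *sums and linear images of polyhedra are polyhedra, disjoint nonempty polyhedra are strongly separated, and the subdifferential sum rule needs no qualification condition* [16, Sections 19 and 23].

Luan, Yao and Yen [11] developed this calculus in an arbitrary lcHtvs. Their Proposition 2.7, Corollary 2.8, Theorem 4.6 and Theorem 4.16 each contain a closure. Their results on separation and infimal convolution, Corollary 2.14 and Proposition 3.12, require one of the two objects to be polyhedral in the narrow sense. In Remarks 2.9 and 4.9 they ask whether the closures are needed, and they answer with counterexamples in Banach spaces. The gap between the two kinds of polyhedrality is studied further in [9, 10].

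These results can therefore be improved for all gpcs only by restricting the space. The obstruction is a pair of closed subspaces with nonclosed sum. Spaces with no such pair are called *modular*, since by a theorem of Mackey [13] they are the spaces whose lattice of closed subspaces is modular. The condition is severe. *A modular normed space is finite-dimensional* [13], and *an infinite-dimensional modular Fréchet space is isomorphic to $\mathbb R^{\mathbb N}$* (see Martineau [14]). Keller [7] proved that *an infinite-dimensional space paired with itself by a nondegenerate symmetric form is never modular*. Related work includes that of Ornstein [15] and Hamhalter [6].

The product $\mathbb R^J$ and the direct sum $\mathbb R^{(J)}$ are modular. The only other earlier examples known to us pair $\mathbb R^{(J)}$ with the functions whose support has cardinality less than a fixed uncountable regular cardinal $\lambda\le |J|$. As far as we recall, these go back to [15]. They are neither separable nor reflexive. All the examples just listed are coordinate spaces, and for infinite $J$ they split into two infinite-dimensional closed subspaces. This suggests a problem: *does an exact calculus force such a structure, at least in a separable reflexive space?*

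We show that it does not. We construct $2^{\mathfrak c}$ infinite-dimensional separable reflexive spaces whose finite powers are modular and in which any two infinite-dimensional closed subspaces have infinite-dimensional intersection. The product of two different members of the family is never modular. A variant gives a separable modular space whose own square is not modular. Finally, we prove that the quasi-completeness of our separable reflexive examples cannot be strengthened to completeness.

The construction uses an idea of Gross and Ogg [4]; see also Shelah and Spinas [18]. They used algebraically independent coefficients to obtain quadratic spaces in which every infinite-dimensional subspace has a countable-dimensional orthogonal. By Keller's theorem those spaces are not modular. We give up symmetry and prescribe countably many entries in each row of the coefficient matrix. This mixture of prescribed and generic coordinates resembles the topological groups built by Hajnal and Juhász [5] under the continuum hypothesis. Incomplete Montel spaces are due to Kōmura [8] and to Amemiya and Kōmura [1].

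The results we present as new are Theorems 3.1 and 3.7 and Proposition 3.5. We have not had access to the full texts of [6, 15], and we claim no priority for the general facts about modular spaces in Sections 2 and 4.

Section 2 reduces exactness of the calculus to modularity. Section 3 contains the constructions, and Section 4 the lower bounds.

## 2. Modular Spaces

This section fixes the terminology and identifies the property that our examples must have.

All spaces are real, "subspace" means linear subspace, and "countable" includes finite. Dimension means Hamel dimension, and $\mathfrak c=2^{\aleph_0}$. The dual $X^*$ of an lcHtvs $X$ carries the weak\* topology. Its closed subspaces are the annihilators $M^\perp$ of closed subspaces $M\subset X$. We write $\mathbb R^{(J)}$ for the finitely supported functions on $J$.

**Definition 2.1** (See [2, Definition 2.195] and [11, Definition 3.1]). A *gpcs* in $X$ is the intersection of a closed affine subspace with finitely many closed half-spaces. A *gpcf* is a function $X\to\mathbb R\cup\{\pm\infty\}$ whose epigraph is a gpcs in $X\times\mathbb R$.

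We use two known results.

- **(R)** [12, Theorem 2.7] A nonempty set is a gpcs if and only if it has the form $\operatorname{conv}U+\operatorname{cone}V+M$, with $U,V$ finite and $M$ a closed subspace.
- **(S)** [11, Proposition 4.15 and Theorem 4.16] If $f_1,f_2$ are proper gpcf that are finite at $x$, then each $\partial f_k(x)$ is a gpcs in $X^*$, and $\partial(f_1+f_2)(x)=\overline{\partial f_1(x)+\partial f_2(x)}$.

**Definition 2.2.** An lcHtvs $X$ is *modular* if the sum of any two closed subspaces is closed. It is *standard* if every linear functional on $X$ is continuous, or if every linear functional on $X^*$ is the evaluation at a point of $X$.

Both properties depend only on the dual pair. The standard pairs are $(\mathbb R^{(J)},\mathbb R^J)$ and $(\mathbb R^J,\mathbb R^{(J)})$.

Closed subspaces and Hausdorff quotients of a modular space $X$ are modular. So is $X\times\mathbb R$. Indeed, each of its closed subspaces is the sum of a closed subspace of $X\times\{0\}$ and a finite-dimensional subspace, and adding a finite-dimensional subspace preserves closedness.

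The equivalence of (a) and (b) below is due to Mackey [13].

**Proposition 2.3.** *For an lcHtvs $X$, the following are equivalent.*

- (a) *$X$ is modular.*
- (b) *$X^*$ is modular.*
- (c) *The sum of any two nonempty gpcs is a gpcs.*
- (d) *Any two disjoint nonempty gpcs are strongly separated by an element of $X^*$.*
- (e) *The infimal convolution $f_1\square f_2$ of any two proper gpcf is a gpcf.*
- (f) *$N_{D_1\cap D_2}(x)=N_{D_1}(x)+N_{D_2}(x)$ for all gpcs $D_1,D_2$ and all $x\in D_1\cap D_2$, where $N_D(x)$ denotes the normal cone.*
- (g) *$\partial(f_1+f_2)(x)=\partial f_1(x)+\partial f_2(x)$ whenever $f_1,f_2$ are proper gpcf that are finite at $x$.*

**Proof.** Throughout, $M$ and $N$ denote closed subspaces of $X$.

Assume (a) and take $f\in(M\cap N)^\perp$. The formula $g(m+n)=f(m)$ defines a linear functional on $M+N$. Its kernel $(M\cap\ker f)+N$ is closed, so $g$ is continuous and extends to an element of $X^*$. Then $f=(f-g)+g\in M^\perp+N^\perp$. Hence $M^\perp+N^\perp=(M\cap N)^\perp$, which gives (b). Applying this implication to $X^*$ gives the converse.

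By (R), (a) implies (c). Separating $0$ from the closed convex set $D_2-D_1$ shows that (c) implies (d). Suppose that $x\in\overline{M+N}\setminus(M+N)$. Then $M$ and $x+N$ are disjoint. A functional separating them vanishes on $M$ and $N$, hence at $x$, so the separation is not strong. Thus (d) implies (a).

The epigraph of $f_1\square f_2$ lies between $\operatorname{epi}f_1+\operatorname{epi}f_2$ and its closure. Under (a) this sum is a gpcs, because $X\times\mathbb R$ is modular. This gives (e). Conversely, (e) applied to the indicator functions of $M$ and $N$ gives (a).

Under (b), the sum $\partial f_1(x)+\partial f_2(x)$ of two gpcs in $X^*$ is closed, so (S) gives (g). Taking indicator functions in (g) gives (f). Finally, (f) applied to $M,N$ at $0$ gives (b). $\square$

**Proposition 2.4.** *If $X\times Y$ is modular, then every continuous linear map $T:X\to Y$ takes nonempty gpcs to gpcs.*

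**Proof.** Let $M\subset X$ be a closed subspace. The graph of $T|_M$ is closed, and its sum with $X\times\{0\}$ is $X\times T(M)$. Hence $T(M)$ is closed, and (R) applies. $\square$

## 3. Generic Constructions

Our main result is the following.

**Theorem 3.1.** *Let $\aleph_1\le\kappa\le\mathfrak c$. There is a family of $2^{\mathfrak c}$ pairwise nonisomorphic lcHtvs, each member $X$ of which has the following properties.*

- (a) *$X$ is separable and barrelled, $\dim X=\mathfrak c$, and $\dim X^*=\kappa$.*
- (b) *$X^n$ and $(X^*)^n$ are modular for every $n\geq1$.*
- (c) *Any two infinite-dimensional closed subspaces of $X$ have infinite-dimensional intersection. In particular, $X$ is not standard.*
- (d) *If $\kappa=\mathfrak c$, then all bounded subsets of $X$ and $X^*$ are finite-dimensional, and $X$ is quasi-complete and reflexive.*

*The product of two different members of the family is never modular.*

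Propositions 2.3 and 2.4 turn (b) into a statement about the calculus.

**Corollary 3.2.** *Let $X$ be as in Theorem 3.1. Statements (c)–(g) of Proposition 2.3 hold on every $X^n$, and every continuous linear map $X^n\to X^m$ takes nonempty gpcs to gpcs. The same is true with $X^*$ in place of $X$.*

The spaces will be spanned by rows of a single infinite matrix, which we now define.

Let $J$ be a set of cardinality $\kappa$. Let $I_0$ be the set of all pairs $i=(S_i,a_i)$ with $S_i\subset J$ countable and $a_i\in\mathbb R^{S_i}$. Since $\mathfrak c^{\aleph_0}=\mathfrak c$, we have $|I_0|=\mathfrak c$. Take a further set $I_1$ of cardinality $\mathfrak c$, disjoint from $I_0$, and put $S_i=\emptyset$ for $i\in I_1$. Set
$$
I=I_0\cup I_1,\qquad \Gamma=\{(i,j)\in I\times J\mid j\notin S_i\}.
$$
As $|\Gamma|=\mathfrak c$, there is a transcendence basis $(t_{ij})_{(i,j)\in\Gamma}$ of $\mathbb R$ over $\mathbb Q$. For $i\in I$, define $r_i\in\mathbb R^J$ by
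$$
r_i(j)=\begin{cases}a_i(j)&\text{if } j\in S_i,\\ q_{ij}t_{ij}&\text{if } j\notin S_i,\end{cases}\tag{3.1}
$$
where the $q_{ij}$ are positive integers. For any choice of these integers, the entries indexed by $\Gamma$ still form a transcendence basis.

The integers are needed only for (d), and for $\kappa<\mathfrak c$ we take them all equal to $1$. Suppose that $\kappa=\mathfrak c$. Call a sequence $(b_m)_{m\ge1}$ in $\mathbb R^{(I)}$ *triangular* if the support of each $b_m$ contains an index $i_m$ outside the supports of $b_1,\dots,b_{m-1}$. There are $\mathfrak c$ such sequences. By a recursion of length $\mathfrak c$, assign distinct columns $j\in J$ to them, so that the column of $(b_m)$ avoids $S_i$ for every $i\in\bigcup_m\operatorname{supp}b_m$. This is possible because fewer than $\mathfrak c$ columns are excluded at each step.

In the column $j$ assigned to $(b_m)$, put $q_{ij}=1$ for $i\notin\{i_1,i_2,\dots\}$. Then choose $q_{i_1j},q_{i_2j},\dots$ successively so large that
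$$
\Big|\sum_i b_m(i)\,r_i(j)\Big|\ge m\qquad(m=1,2,\dots).\tag{3.2}
$$
Later choices do not affect the $m$-th sum, since it does not involve $i_l$ for $l>m$. In unassigned columns put $q_{ij}=1$.

For $A\subset I_1$, define
$$
X_A=\operatorname{span}\{r_i\mid i\in I_0\cup A\}\subset\mathbb R^J,\tag{3.3}
$$
with the topology of pointwise convergence.

The proof of Theorem 3.1 rests on two lemmas and a description of closed subspaces. The first lemma controls linear relations among the entries (3.1). It is essential that $S$ does not depend on $U$, and that $\Phi$ does not depend on the relation.

**Lemma 3.3.** *Let $I'\subset I$ and $\Lambda\subset\mathbb R$ be countable. There is a countable set $S\subset J$ with the following property. For every finite $U\subset\mathbb R$ there is a finite $\Phi\subset I\times J$ such that, in every finite relation*
$$
\sum_{i\in I',\,j\in J}\gamma_{ij}\,r_i(j)=0,\qquad \gamma_{ij}\in\mathbb Q(\Lambda\cup U),\tag{3.4}
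$$
*one has $\gamma_{ij}=0$ whenever $j\notin S$ and $(i,j)\notin\Phi$.*

**Proof.** For each real $s$, fix a finite set $\Gamma(s)\subset\Gamma$ such that $s$ is algebraic over the field generated by the entries indexed by $\Gamma(s)$. Put
$$
\Lambda'=\Lambda\cup\{r_i(j)\mid i\in I',\ j\in S_i\}.
$$
Let $S$ be the union of the sets $S_i$, $i\in I'$, and of the set of second coordinates of all pairs in $\bigcup_{s\in\Lambda'}\Gamma(s)$. Both $\Lambda'$ and $S$ are countable.

Given $U$, put
$$
\Phi=\bigcup_{s\in U}\Gamma(s),\qquad \Delta=\big(I'\times(J\setminus S)\big)\setminus\Phi\subset\Gamma .
$$
Let $K$ be the field of real numbers that are algebraic over the field generated by the entries indexed by $\Gamma\setminus\Delta$. For $s\in\Lambda'\cup U$ the set $\Gamma(s)$ misses $\Delta$, so $s\in K$. Hence $K$ contains all the $\gamma_{ij}$, and it contains every $r_i(j)$ with $i\in I'$ and $(i,j)\notin\Delta$.

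Thus (3.4) is an affine relation over $K$ among the entries indexed by $\Delta$. These entries are algebraically independent over $K$, so their coefficients vanish. $\square$

In particular, *the rows $r_i$ are linearly independent*. Given a finite relation $\sum b_ir_i=0$, apply the lemma with $I'$ the set of indices involved, $\Lambda=\{b_i\}$ and $U=\emptyset$. Evaluating the relation at a column outside $S$ that does not occur in $\Phi$ gives $b_i=0$ for all $i$.

Write $E=\mathbb R^{(J)}$. For a subspace $Y\subset\mathbb R^J$ with the pointwise topology, consider two properties.

- **(P1)** For every countable $S\subset J$, the restriction map $Y\to\mathbb R^S$ is onto.
- **(P2)** Every infinite-dimensional subspace of $Y$ has a countable-dimensional annihilator in $E$.

Under (P1), $Y$ is dense in $\mathbb R^J$ and $Y^*=E$. We regard elements of $Y^n$ and of its dual $E^n$ as maps $J\to\mathbb R^n$, paired by $\langle u,x\rangle=\sum_j u(j)\cdot x(j)$. By the definition of $I_0$, every $X_A$ satisfies (P1).

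**Lemma 3.4.** *Suppose that $Y$ satisfies* (P1).

- (i) *Every countable-dimensional subspace of $E^n$ is closed. Every bounded subset of $E$ is finite-dimensional, and $Y$ is barrelled.*
- (ii) *If $Y$ also satisfies* (P2), *then $Y$ is separable and modular, and any two of its infinite-dimensional closed subspaces have infinite-dimensional intersection.*

**Proof.** (i) A countable-dimensional subspace of $E^n$ is supported in a countable set $S$. By (P1), every linear functional on it is therefore given by an element of $Y^n$.

If $C$ is such a subspace and $u\notin C$, apply this to $C+\mathbb Ru$. We obtain a point of $Y^n$ annihilating $C$ but not $u$. Hence $C$ is closed.

If $u_1,u_2,\dots\in E$ are linearly independent, there is likewise $x\in Y$ with $\langle u_m,x\rangle=m$ for all $m$. So bounded subsets of $E$ are finite-dimensional. Each then lies in the convex hull of a finite set and is equicontinuous. This means that $Y$ is barrelled.

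(ii) By (P2), a closed subspace of $E$ has countable dimension or finite codimension. The sum of two subspaces of the first kind is closed by (i). Any subspace containing a closed subspace of the second kind is closed. So $E$ is modular, and hence so is $Y$.

Take a subspace $L\subset Y$ of dimension $\aleph_0$. Its annihilator is a countable union of finite-dimensional spaces, so countably many points of $Y$ separate the elements of $L^\perp$. Together with $L$, these points span a countable-dimensional subspace with zero annihilator. Thus $Y$ is separable.

Let $M,N$ be closed and infinite-dimensional. By (P2) and (i), the space
$$
(M\cap N)^\perp=\overline{M^\perp+N^\perp}=M^\perp+N^\perp
$$
has countable dimension. Since $\dim E$ is uncountable, $M\cap N$ is infinite-dimensional. $\square$

For subspaces $H\subset E$ and $V\subset\mathbb R^n$, let $H\otimes V\subset E^n$ be the span of the maps $j\mapsto h(j)v$ with $h\in H$ and $v\in V$. The next result describes all closed subspaces of $(X_A^*)^n$ and hence, by duality, those of $X_A^n$.

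**Proposition 3.5.** *Let $X=X_A$. A subspace $N$ of $E^n=(X^n)^*$ is closed if and only if*
$$
N=H\otimes V+C,\tag{3.5}
$$
*where $H\subset E$ is a closed subspace of finite codimension, $V$ is a subspace of $\mathbb R^n$, and $C$ is a subspace of countable dimension.*

**Proof.** Suppose that (3.5) holds, and let $d=\dim V$. After a change of basis in $\mathbb R^n$, we have $H\otimes V=H^d\times\{0\}^{n-d}$. Since $H$ is the kernel of a continuous projection of $E$, this space is the kernel of a continuous projection $P$ of $E^n$. Then $N=P^{-1}(P(C))$, which is closed by Lemma 3.4(i).

Conversely, let $N=M^\perp$ with $M$ a subspace of $X^n$. For $v\in\mathbb R^n$ and $x=(x_1,\dots,x_n)\in X^n$, write $v\cdot x=\sum_k v_kx_k\in X$. For a set $B\subset X^n$, put
$$
V(B)=\big\{v\in\mathbb R^n\mid \dim\operatorname{span}\{v\cdot x\mid x\in B\}<\infty\big\}.
$$
This is a subspace of $\mathbb R^n$, and it decreases as $B$ increases.

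Let $V=V(M)$. Taking a basis of $V$, we see that
$$
F=\operatorname{span}\{v\cdot x\mid v\in V,\ x\in M\}
$$
is finite-dimensional. Hence $H=F^\perp$ is closed and of finite codimension, and $H\otimes V\subset N$.

**Claim 1.** *There is a countable set $B\subset M$ with $V(B)=V$.*

Choose a countable $B\subset M$ with $\dim V(B)$ minimal. If $v\in V(B)\setminus V$, there is a sequence in $M$ whose images under $x\mapsto v\cdot x$ are linearly independent. Adding this sequence to $B$ lowers $\dim V(B)$, a contradiction.

**Claim 2.** *There is a countable set $S\subset J$ such that $u(j)\in V$ for all $u\in N$ and all $j\notin S$.*

Write each $x\in B$ as
$$
x(j)=\sum_i r_i(j)\,b_{x,i}\qquad(j\in J),
$$
with finitely many nonzero vectors $b_{x,i}\in\mathbb R^n$. Let $I'$ be the set of indices $i$ that occur, and let $\Lambda$ be the set of coordinates of all the $b_{x,i}$. Both sets are countable. Take $S$ from Lemma 3.3.

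Fix $u\in N$. Let $U$ be the finite set of coordinates of its values, and take the corresponding $\Phi$. For every $x\in B$,
$$
0=\langle u,x\rangle=\sum_{i,j}\big(u(j)\cdot b_{x,i}\big)\,r_i(j)
$$
is a relation of the form (3.4). Hence, for $j\notin S$,
$$
u(j)\cdot x=\sum_i\big(u(j)\cdot b_{x,i}\big)\,r_i\in\operatorname{span}\{r_i\mid (i,j)\in\Phi\}.
$$
The last space is finite-dimensional and does not depend on $x\in B$. Therefore $u(j)\in V(B)=V$, which proves the claim.

We now have
$$
H\otimes V\subset N\subset E\otimes V+(\mathbb R^{(S)})^n.
$$
Since $H\otimes V$ has finite codimension in $E\otimes V$, it has countable codimension in $N$. This gives (3.5). $\square$

**Proof of Theorem 3.1.** We use the family $(X_A)_{A\subset I_1}$. Fix $X=X_A$.

Let $N_k=H_k\otimes V_k+C_k$, $k=1,2$, be closed subspaces of $E^n$, written as in (3.5). With $H=H_1\cap H_2$ and $V=V_1+V_2$, we have
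$$
H\otimes V\subset N_1+N_2\subset E\otimes V+C_1+C_2.
$$
So $N_1+N_2$ again has the form (3.5) and is closed. Thus $E^n$ is modular, and so is $X^n$ by Proposition 2.3. This proves (b).

For $n=1$, Proposition 3.5 shows that a closed subspace of $E$ has countable dimension or finite codimension. This gives (P2). Assertion (a) and the first part of (c) now follow from Lemma 3.4 and the linear independence of the rows. An infinite-dimensional standard space has two complementary infinite-dimensional closed subspaces, obtained by splitting the coordinates. Hence $X$ is not standard.

Let $\kappa=\mathfrak c$. A subset of $X$ with infinite-dimensional span involves infinitely many rows. It therefore contains a sequence $\sum_i b_m(i)r_i$ with $(b_m)$ triangular, and by (3.2) it is unbounded. So bounded subsets of $X$ are finite-dimensional, and closed bounded subsets are compact. In particular, $X$ is quasi-complete. A barrelled space whose closed bounded sets are compact is reflexive [17, Chapter IV, Section 5]. Together with Lemma 3.4(i), this proves (d).

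Finally, let $A,A'\subset I_1$ be different, say $A\not\subset A'$. By the independence of the rows, $X_A\cap X_{A'}=X_{A\cap A'}$ is a proper subspace of $X_A$. It is dense by (P1). In $X_A\times X_{A'}$, the closed subspaces
$$
\{(x,y)\mid x=y\}\qquad\text{and}\qquad\{0\}\times X_{A'}
$$
have the nonclosed sum $X_{A\cap A'}\times X_{A'}$. Thus this product is not modular. Since $X_A\times X_A$ is modular, $X_A$ and $X_{A'}$ are not isomorphic. $\square$

**Remark 3.6.** In [11] the rule for sums is derived from the rule for linear images. This raises a converse question: *if sums of gpcs need no closure on a given space, must the same hold for their images under continuous endomorphisms?* The same matrix gives a negative answer.

**Theorem 3.7.** *There are a separable barrelled modular space $Y$ and a continuous injective linear map $T:Y\to Y$ whose range is dense and proper. In particular, $T(Y)$ is not a gpcs and $Y\times Y$ is not modular.*

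**Proof.** Identify $J$ with $J'\times\mathbb Z$, and let $T$ be the automorphism of $\mathbb R^J$ given by $(Tx)(k,m)=x(k,m+1)$. Fix $i_*\in I_1$ and put
$$
Y=\operatorname{span}\big(\{T^pr_i\mid i\in I_0,\ p\in\mathbb Z\}\cup\{T^pr_{i_*}\mid p\ge0\}\big).
$$
Then $X_\emptyset\subset T(Y)\subset Y$. Hence $Y$ satisfies (P1), and $T(Y)$ is dense in $Y$.

Let $\mathcal R=\mathbb R[z,z^{-1}]$. For a finitely supported family $b=(b_i)\in\mathcal R^{(I)}$, put $x_b=\sum_i b_i(T)r_i$.

**Claim.** *If a countable set $B\subset\mathcal R^{(I)}$ has infinite-dimensional real span, then the annihilator of $\{x_b\mid b\in B\}$ in $E$ has countable dimension.*

For $u\in E$ and $k\in J'$, put $u_k=\sum_m u(k,m)z^m\in\mathcal R$. Writing $[z^m]$ for the coefficient of $z^m$, we have
$$
\langle u,x_b\rangle=\sum_{i,k,m}[z^m](u_kb_i)\;r_i(k,m).\tag{3.6}
$$
Apply Lemma 3.3 to the indices and the real coefficients that occur in $B$. Let $S'\subset J'$ be the projection of the resulting set $S$.

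Suppose that $u$ annihilates every $x_b$ with $b\in B$, and that $u_k\ne0$ for some $k\notin S'$. Let $U$ be the set of values of $u$, and take the corresponding $\Phi$. By (3.6) and the lemma, for every $b\in B$,
$$
[z^m](u_kb_i)=0\qquad\text{unless }(i,(k,m))\in\Phi.
$$
So the set $u_kB$ has finite-dimensional real span. But multiplication by $u_k$ is injective on $\mathcal R^{(I)}$, since $\mathcal R$ is an integral domain. This contradicts the assumption on $B$. The annihilator is therefore supported in the countable set $S'\times\mathbb Z$, and the claim follows.

Every infinite-dimensional subspace of $Y$ contains a linearly independent sequence of vectors $x_b$. So the claim gives (P2), and by Lemma 3.4 the space $Y$ is separable, barrelled and modular.

The claim also shows that $b\mapsto x_b$ is injective. Indeed, suppose that $b\ne0$ and $x_b=0$. Then $B=\{z^pb\mid p\in\mathbb Z\}$ has infinite-dimensional span, while the corresponding annihilator is all of $E$, which is impossible.

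Thus the vectors $T^pr_i$ are linearly independent, and $r_{i_*}\notin T(Y)$. The last assertion of the theorem follows from Proposition 2.4. $\square$

## 4. Lower Bounds

The spaces of Section 3 are neither complete nor metrizable. We now show that no separable nonstandard modular space has either property. The reason is a dichotomy.

**Theorem 4.1.** *If $X$ is modular, then all countable-dimensional subspaces of $X$ are closed, or all countable-dimensional subspaces of $X^*$ are closed.*

We first treat spaces with a countable coordinate system.

**Lemma 4.2.** *Let $Y$ be modular, and let $x_n\in Y$ and $f_n\in Y^*$ $(n\ge1)$ satisfy $f_m(x_n)=\delta_{mn}$. Suppose that the $x_n$ span a dense subspace and that the $f_n$ separate points. Then at least one of the maps*
$$
Y\ni y\mapsto(f_n(y))_n,\qquad Y^*\ni f\mapsto(f(x_n))_n
$$
*is onto $\mathbb R^{\mathbb N}$.*

**Proof.** Both maps are injective. We use them to regard $Y$ and $Y^*$ as sequence spaces containing $\mathbb R^{(\mathbb N)}$.

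Suppose that some $a\in Y$ has infinite support. Partition $\mathbb N$ into finite blocks $N_k$, each with at least two elements, such that $a^k:=a|_{N_k}\ne0$.

Let $b\in\mathbb R^{\mathbb N}$ satisfy $b^k\notin\mathbb Ra^k$ for every $k$. Choose a complement $Q_k$ of $\mathbb Rb^k$ in $\mathbb R^{N_k}$ that contains $a^k-b^k$. The subspaces
$$
P=\{y\in Y\mid y^k\in\mathbb Rb^k\ \ \forall k\},\qquad Q=\{y\in Y\mid y^k\in Q_k\ \ \forall k\}
$$
are closed. Their sum is closed and contains $\mathbb R^{(\mathbb N)}$, so it equals $Y$. Comparing blocks shows that the $P$-component of $a$ is $b$. Hence $b\in Y$.

Two lines cannot cover $\mathbb R^{N_k}$, so every real sequence is a sum of two such sequences $b$. Therefore $Y=\mathbb R^{\mathbb N}$. The same argument applies to the modular space $Y^*$.

It remains to exclude the case where both $Y$ and $Y^*$ equal $\mathbb R^{(\mathbb N)}$. In that case consider the closed subspaces
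$$
M_1=\{y\in Y\mid y_{2k-1}+y_{2k}=0\ \ \forall k\},\qquad M_2=\{y\in Y\mid y_1=0,\ y_{2k}+y_{2k+1}=0\ \ \forall k\}.
$$
Every element of $M_1+M_2$ has coordinate sum zero, so $x_1\notin M_1+M_2$. On the other hand, $M_1+M_2$ contains every $x_n-x_{n+1}$. A continuous functional annihilating it is thus a constant sequence of finite support, hence zero. So $M_1+M_2$ is dense and proper, contrary to modularity. $\square$

**Proof of Theorem 4.1.** Suppose that there are countable-dimensional subspaces $V_0\subset X$ and $W_0\subset X^*$, together with points $x\in\overline{V_0}\setminus V_0$ and $f\in\overline{W_0}\setminus W_0$.

The points of a countable-dimensional subspace are separated by countably many continuous functionals. Enlarging the two subspaces alternately countably many times, we obtain subspaces
$$
V\supset V_0+\mathbb Rx,\qquad W\supset W_0+\mathbb Rf
$$
of dimension $\aleph_0$, each of which separates the points of the other.

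Such a pair has biorthogonal Hamel bases $(x_n)$ and $(f_n)$, by the following argument of Mackey [13] (see also [3]). Fix enumerated bases of $V$ and $W$. Given the first $n$ pairs, let $v$ be the first basis vector of $V$ outside $\operatorname{span}\{x_1,\dots,x_n\}$, and put $x_{n+1}=v-\sum_{k\le n}f_k(v)x_k$. Choose $g\in W$ with $g(x_{n+1})=1$, and put $f_{n+1}=g-\sum_{k\le n}g(x_k)f_k$. Exchange the roles of $V$ and $W$ at every step.

Lemma 4.2 now applies to the modular space
$$
Y=\overline V\big/\{y\in\overline V\mid g(y)=0\ \ \forall g\in W\}.
$$
If the first map of the lemma is onto, every linear functional on $W$ is the evaluation at a point of $X$. Choosing one that vanishes on $W_0$ but not at $f$ contradicts $f\in\overline{W_0}$.

If the second map is onto, every linear functional on $V$ is continuous. Choosing one that vanishes on $V_0$ but not at $x$ contradicts $x\in\overline{V_0}$. $\square$

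**Corollary 4.3.** *Let $X$ be a separable modular space that is not standard. Then $X$ is isomorphic to a proper dense subspace of some $\mathbb R^J$, with $J$ uncountable, that satisfies* (P1). *Consequently, $X$ is neither complete nor metrizable, $X^*$ is not separable, and*
$$
\dim X\ge\mathfrak c,\qquad \dim X^*\ge\aleph_1.\tag{4.1}
$$

**Proof.** Suppose that all countable-dimensional subspaces of $X$ were closed. By separability, $X$ would have countable dimension. All its hyperplanes would then be closed, and $X$ would be standard. So, by Theorem 4.1, all countable-dimensional subspaces of $X^*$ are closed.

A linear functional on such a subspace has closed kernel. By the Hahn–Banach theorem it is the evaluation at a point of $X$. As in Lemma 3.4(i), bounded subsets of $X^*$ are therefore finite-dimensional. In particular, equicontinuous sets are finite-dimensional, so $X$ carries its weak topology.

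A Hamel basis $J$ of $X^*$ now embeds $X$ in $\mathbb R^J$ as a dense subspace satisfying (P1). This subspace is proper because $X$ is not standard. Hence $X$ is incomplete and, by (P1), $J$ is uncountable. Since $X$ maps onto $\mathbb R^{\mathbb N}$, we obtain (4.1).

If $X$ were metrizable, $X^*$ would be a countable union of equicontinuous sets. If $X^*$ were separable, it would be the closure of a countable-dimensional subspace. In either case $X^*$ would have countable dimension, contrary to (4.1). $\square$

**Remark 4.4.** Theorem 3.1 with $\kappa=\aleph_1$ attains both bounds in (4.1). With $\kappa=\mathfrak c$, it shows that the incompleteness in Corollary 4.3 is compatible with quasi-completeness and even with reflexivity. We do not know whether ZFC yields a separable reflexive nonstandard modular space whose dual has dimension $\aleph_1$.
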